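# On optimal control of climate equations through the butterfly effect of a hyperbolic attractor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a slow variable, the climate, driven by a deterministic chaotic flow, the weather. Noise and control act only on the weather, through the same actuator, with an amplitude $\eta$ that vanishes with the ratio $\epsilon$ of the time scales. The weather has an exponentially mixing hyperbolic attractor with one orientable unstable direction and non-arithmetic multipliers. It is observed exactly and feels the climate only through the control. The actuator may be scalar, but must act on the unstable direction. Suppose that $\eta\le\epsilon^q$ for a suitable $q$ and that $\epsilon\log(1/\eta)\to\lambda\tau$, where $\lambda$ is the Lyapunov exponent. We prove that the optimal costs converge to the value of an explicit stochastic control problem with delay $\tau$. If the Hamiltonian has a continuous minimizer, the optimal trajectories and controls converge in law, the latter as Young measures. For a uniformly elliptic climate this gives a sharp threshold: a large multiple of an exponentially small control brings the climate near any target at time $T$ if $\tau<T$, and has no effect on it if $\tau\ge T$.

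## 1. Introduction

Flandoli, Guatteri, Pappalettera and Tessitore [FGPT] ask whether the climate can be controlled by acting on the weather alone. They answer positively when the weather approximates the Wiener process that forces it. If the uncontrolled slow variable converges in probability, then the optimal costs converge, and the optimal controls converge in $L^2$. In their model the randomness of the climate comes from an external forcing strong enough to sustain the whole weather.

In Hasselmann's picture [Ha] the weather produces this randomness by itself. Since chaos amplifies small perturbations, one may then hope to control the climate with a vanishing forcing. The principle of [FGPT] no longer applies, however. The slow variable converges only in law, and the reduced equation retains no trace of the channel through which the control acts. We identify the limit control problem for a class of hyperbolic attractors.

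### 1.1. A motivating example: deterministic weather

Consider
$$\dot X^\epsilon=b(X^\epsilon)+\epsilon^{-1/2}\sigma(X^\epsilon)f(Q^\epsilon),\qquad \dot Q^\epsilon=\epsilon^{-1}F(Q^\epsilon).$$
The flow $\phi_t$ of $F$ has a hyperbolic attractor with SRB measure $\mu$, the function $f$ is $\mathbb R^m$-valued with $\mu(f)=0$, and the initial weather is random. By [MS, KM], $X^\epsilon$ converges in law to the solution of
$$d\hat X=\hat b(\hat X)\,dt+\sigma(\hat X)\,dB,\qquad \hat X_0=x_0. \tag{1.1}$$
Here $B$ is a Brownian motion with covariance $\Sigma=\Gamma+\Gamma^*$, the $\sigma_i$ are the columns of $\sigma$, and
$$\Gamma_{ij}=\int_0^\infty\mu(f_i\,f_j\circ\phi_t)\,dt,\qquad \hat b=b+\sum_{i,j}\Gamma_{ij}(D\sigma_j)\sigma_i .$$

### 1.2. Controlled climatic model

As in [FGPT], control and noise enter the fast equation together:
$$\begin{cases}dX^\epsilon=b(X^\epsilon)\,dt+\epsilon^{-1/2}\sigma(X^\epsilon)f(Q^\epsilon)\,dt,\qquad X^\epsilon_0=x_0,\\[2pt] dQ^\epsilon=\epsilon^{-1}F(Q^\epsilon)\,dt+\eta\,\epsilon^{-1/2}G\big(r(X^\epsilon,u)\,dt+dW\big).\end{cases} \tag{1.2}$$
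The cost is $\mathbb E[\int_0^Tl(X^\epsilon_t,u_t)dt+h(X^\epsilon_T)]$. In the time units of the weather, the noise has size $\eta$ and the control has size $\eta\sqrt\epsilon$. We let
$$0<\eta\le\epsilon^q,\qquad \epsilon\log(1/\eta)\to\lambda\tau,\qquad 0\le\tau<\infty. \tag{1.3}$$

We assume that the attractor is exponentially mixing, with one orientable unstable direction and non-arithmetic multipliers, and that $G$ acts on that direction. We also assume that $\Sigma$ is invertible and that the controller observes the weather exactly. Under these hypotheses, detailed in Section 2, we construct an explicit probability measure $\nu$ on rank-one matrices, with mean zero and $\int\xi\xi^*d\nu=\Sigma$. We then prove the following (Theorem 5.2 and Section 6).

*i)* The optimal costs converge. In the limit problem the controller chooses at time $t$ a function $v_t(\xi)$ and pays $\int l(\hat X_t,v_t(\xi))\nu(d\xi)$. This adds the drift $\int\xi\,r(\hat X_t,v_t(\xi))\nu(d\xi)$ to $B$ **at time $t+\tau$**. The controller knows $B$ up to time $t+\tau$.

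*ii)* If the Hamiltonian has a continuous minimizer, the optimal trajectories converge in law, and so do the optimal controls as Young measures.

*iii)* A bounded continuous feedback of $(t,X^\epsilon,Q^\epsilon)$ that is independent of $\epsilon$ has no effect in the limit. For controls in a ball, the attainable drifts form a convex body strictly inside the ellipsoid suggested by (1.1).

*iv)* Let $r=u$, $|u|\le R$, $l=0$, and let $\sigma\sigma^*$ be uniformly elliptic. If $\tau<T$, the limit value tends to $\inf h$ as $R\to\infty$. If $\tau\ge T$, it is the uncontrolled cost for every $R$. The threshold is therefore $\eta=e^{-\lambda T/\epsilon}$.

The main step is the identity, valid for the uncontrolled weather,
$$\epsilon^{-1/2}\int_\tau^{t+\tau}f(Q^\epsilon_s)\,ds=\int_0^t\Xi_\eta(Q^\epsilon_s)\,dW_s+o(1). \tag{1.4}$$
The function $\Xi_\eta$ is explicit and bounded, oscillates at the spatial scale $\eta$, and has limit distribution $\nu$. Thus, after the predictability horizon $\tau$, all the noise of the climate is a stochastic integral of the vanishing forcing.

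Steering chaos by small perturbations goes back to [OGY, SOGY], and is studied numerically for weather models in [MiS, US]. The logarithmic lead time is classical; see [Fi] for a recent use in rare event sampling. The idea that one time window dominates the gradient of an advected scalar appears in [BF]. For a fixed fast diffusion, effective Hamiltonians and reduced control problems are obtained in [AB, De, ZLPH]. In [EGK] a vanishing noise is used to homogenize uncontrolled chaotic systems. We know of no earlier identification of the limit control problem for (1.2) with $\eta\to0$.

We use the weak formulation and the BMO estimates as in [FGPT], the method of unstable curves [Do], Parry's synchronized flow [Pa], and the cumulant clustering argument of [BG].

## 2. The framework

### 2.1. Settings

Vectors are columns, covectors are rows, and $y_t=\phi_ty$. The constants $C,c,\beta>0$ do not depend on $\epsilon$ or $\eta$. The letter $N$ denotes a standard normal variable.

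**Assumption 2.1.**

- (Hp 1-Λ) The flow of $F\in C_b^\infty(\mathbb R^d;\mathbb R^d)$ has a transitive hyperbolic attractor $\Lambda$ without equilibria. Its unstable bundle $E^u$ is one-dimensional and orientable. We write $\mathcal B$ for the basin, $\mu$ for the SRB measure and $\lambda$ for the positive Lyapunov exponent.
- (Hp 1-mix) For every Hölder exponent $\beta$ there are $C,c$ such that $|\mu(g_1\,g_2\circ\phi_t)-\mu(g_1)\mu(g_2)|\le Ce^{-ct}\|g_1\|_{C^\beta}\|g_2\|_{C^\beta}$ for $t\ge0$.
- (Hp 1-ar) The logarithms of the unstable multipliers of the closed orbits in $\Lambda$ do not lie in a discrete subgroup of $\mathbb R$.
- (Hp 1-G) $G\in\mathbb R^{d\times k}$. For each $z\in\Lambda$ there is $t\ge0$ such that the range of $G$ is not contained in the weak stable hyperplane $E^{cs}(z_t)$.

Examples, including some with $k=1$, are given in Section 6.

We use the following standard facts [BR, FH].

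- Weak stable manifolds foliate $\mathcal B$, and $E^{cs}$ is locally Hölder.
- The maps $D\phi_t|_{E^{cs}}$, $t\ge0$, are locally uniformly bounded.
- Weak stable holonomies between transversal $C^2$ curves have Hölder Jacobians, with uniform bounds.
- The conditional densities of $\mu$ on local unstable leaves are uniformly log-Lipschitz.
- A small ball of $\Lambda$ of radius $\delta$ has measure at least $\delta^C$.

Fix a locally Hölder, nowhere vanishing covector field $\alpha$ on $\mathcal B$ with kernel $E^{cs}$, such that
$$\alpha_{y_t}D\phi_t(y)=J_t(y)\alpha_y,\qquad J_t(y)=\exp\int_0^t\kappa(y_s)\,ds,\qquad\kappa>0, \tag{2.1}$$
with $\kappa$ locally Hölder. To obtain it, take the oriented unit covector, with cocycle $J^0$, and divide it by $(\int_0^\infty(J_t^0)^{-2}dt)^{1/2}$. Then $\kappa=|\alpha|^2/2$ and $\mu(\kappa)=\lambda$. Let $e$ be a continuous vector field on $\mathcal B$ with $\alpha e=1$ that spans $E^u$ on $\Lambda$.

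The unstable leaves have linearizing parametrizations $H_z:\mathbb R\to W^u(z)\subset\Lambda$; see [KK, §3.1] and [TZ, §2]. They are jointly continuous, uniformly $C^2$ on bounded intervals, and satisfy
$$H_z(x)=z+xe(z)+O(x^2),\qquad \phi_tH_z(x)=H_{z_t}(J_t(z)x). \tag{2.2}$$
Two such parametrizations of the same leaf differ by an affine map.

The *synchronized flow* is defined by $\tilde\phi_\theta y=\phi_ty$, where $J_t(y)=e^\theta$. It preserves $\tilde\mu=\kappa\mu/\lambda$. By symbolic dynamics [BR], it is isomorphic to a Hölder suspension of a Gibbs measure on a transitive subshift of finite type. Such a flow is mixing unless its periods lie in a discrete subgroup [Ra, LLS]. The periods of $\tilde\phi$ are the logarithms of the multipliers, so (Hp 1-ar) makes $(\tilde\phi,\tilde\mu)$ mixing.

### 2.2. State equations and the control problem

**Assumption 2.2.**

- (Hp 2-state) $b,\sigma\in C_b^3$, $f\in C_b^1(\mathbb R^d;\mathbb R^m)$, $\mu(f)=0$, and $\Sigma$ is invertible. The law $\mu_0$ of $Q_0$ has a $C^1$ density with compact support in $\mathcal B$. The process $W$ is a $k$-dimensional Wiener process independent of $Q_0$.
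- (Hp 2-cost) $U$ is a nonempty closed subset of a Euclidean space. The functions $r,l,h$ are continuous, $h$ is bounded, and for $u\in U$
$$|r(x,u)|\le C(1+|u|),\qquad c|u|^2-C\le l(x,u)\le C(1+|u|^2).$$

From now on $(X^\epsilon,Q^\epsilon)$ solves (1.2) with $r=0$ under $\mathbb P$. The filtration $(\mathcal F_t)$ is generated by $Q_0$ and $W$.

A progressive $U$-valued process $u$ is *admissible* if the stochastic exponential $\mathcal E(\int r(X^\epsilon,u)^*dW)$ is a martingale on $[0,T]$ and $\mathbb E^u\int_0^T|u|^2dt<\infty$. Here $\mathbb P^u$ is the measure with that density. Under $\mathbb P^u$ the pair $(X^\epsilon,Q^\epsilon)$ solves (1.2). The optimal cost is
$$\mathcal V^\epsilon=\inf_u\mathbb E^u\Big[\int_0^Tl(X^\epsilon_t,u_t)\,dt+h(X^\epsilon_T)\Big].$$

### 2.3. The limit problem

For $y\in\mathcal B$ and $z\in\Lambda$ define
$$\varsigma(y)^2=\int_0^\infty\frac{|\alpha_{y_t}G|^2}{J_t(y)^2}\,dt,\qquad a(y)=\frac{\alpha_yG}{\varsigma(y)},\qquad \Theta(z)=\int_{-\infty}^\infty\mathbb E\big[N f(\phi_tH_z(N))\big]\,dt. \tag{2.3}$$
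The continuous function $\varsigma$ is positive on $\Lambda$ by (Hp 1-G). It is then positive on $\mathcal B$, because $\varsigma(y)\ge\varsigma(y_t)/J_t(y)$. Lemma 4.4 shows that $\Theta$ is well defined and continuous. We set
$$\nu=\text{the law of }\ \Theta(z)a(y)\in\mathbb R^{m\times k}\ \text{ under }\mu(dy)\,\tilde\mu(dz).$$

Let $\hat X$ solve (1.1) under a measure $\hat{\mathbb P}$, and put
$$\zeta=B|_{[0,\tau]},\qquad \hat M_t=B_{t+\tau}-B_\tau,\qquad \hat{\mathcal F}_t=\sigma(\zeta,\hat M_s:s\le t)=\mathcal F^B_{t+\tau}.$$
A control is a $U$-valued function $v_t(\xi)$, measurable in $\xi$ and $(\hat{\mathcal F}_t)$-progressive. Write
$$\bar r(x,v)=\int\xi\,r(x,v(\xi))\,\nu(d\xi),\qquad \bar l(x,v)=\int l(x,v(\xi))\,\nu(d\xi).$$
Let $\hat{\mathbb P}^v$ have density $\mathcal E(\int\bar r(\hat X,v)^*\Sigma^{-1}d\hat M)$. We call $v$ admissible if this is a martingale and $\hat{\mathbb E}^v\int_0^T\nu(|v_t|^2)dt<\infty$. The limit value is
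$$\hat{\mathcal V}=\inf_v\hat{\mathbb E}^v\Big[\int_0^T\bar l(\hat X_t,v_t)\,dt+h(\hat X_T)\Big].$$
Under $\hat{\mathbb P}^v$ there is a Brownian motion $B^v$, with covariance $\Sigma$, such that
$$d\hat X_t=\hat b(\hat X_t)\,dt+\sigma(\hat X_t)\big(1_{t>\tau}\,\bar r(\hat X_{t-\tau},v_{t-\tau})\,dt+dB^v_t\big). \tag{2.4}$$

## 3. BSDE representation and a convergence principle

### 3.1. Hamiltonians

Set
$$\psi(x,z)=\inf_{u\in U}\{l(x,u)+z\,r(x,u)\},\qquad \bar\psi(x,p)=\int\psi(x,p\xi)\,\nu(d\xi).$$
By coercivity, all minimizers satisfy $|u|\le C(1+|z|)$, and there is a Borel minimizer $\underline u(x,z)$. Hence $\psi$ is continuous, and
$$|\psi(x,z)|\le C(1+|z|^2),\qquad|\psi(x,z)-\psi(x,z')|\le C(1+|z|+|z'|)|z-z'|. \tag{3.1}$$
The same holds for $\bar\psi$. Moreover $\bar\psi(x,p)=\inf_v\{\bar l(x,v)+p\,\bar r(x,v)\}$, with minimizer $\xi\mapsto\underline u(x,p\xi)$.

### 3.2. BSDE representation

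By [Ko, BC], the equations
$$-dY^\epsilon=\psi(X^\epsilon,Z^\epsilon)dt-Z^\epsilon dW,\quad Y^\epsilon_T=h(X_T^\epsilon),$$
$$-d\hat Y=\bar\psi(\hat X,\hat Z)dt-\hat Z\,d\hat M,\quad \hat Y_T=h(\hat X_T)$$
have unique solutions with bounded first component. The bound $C_0$ on $|Y^\epsilon|$ and $|\hat Y|$ does not depend on $\epsilon$.

We need three facts [Ka, BC].

- If $Y$ is bounded and $-dY=g\,dt-Z\,dW$ with $|g|\le C(1+|Z|^2)$, then the BMO norm of $\int Z\,dW$ is bounded in terms of $C$, $T$ and $\|Y\|_\infty$.
- The BMO norm bounds all moments of $\int_0^T|Z|^2dt$.
- The exponential of a BMO martingale is a martingale. It satisfies a reverse Hölder inequality whose exponent and constant depend only on the BMO norm.

**Proposition 3.1.** *We have $\mathcal V^\epsilon=\mathbb EY_0^\epsilon$ and $\hat{\mathcal V}=\hat{\mathbb E}\hat Y_0$. The controls $\underline u^\epsilon_t=\underline u(X^\epsilon_t,Z^\epsilon_t)$ and $\hat v_t(\xi)=\underline u(\hat X_t,\hat Z_t\xi)$ are optimal.*

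**Proof.** For admissible $u$, the process $Y^\epsilon_t+\int_0^tl\,ds$ is a local $\mathbb P^u$-submartingale dominated by an integrable variable. So the cost is at least $\mathbb EY_0^\epsilon$.

For $u=\underline u^\epsilon$ the density is a martingale by the BMO bound. The same process is now a local martingale bounded below, hence a supermartingale. The cost is therefore at most $\mathbb EY^\epsilon_0$, and coercivity gives admissibility. The limit problem is treated in the same way. ∎

### 3.3. A convergence principle

**Assumption 3.2.** There are uniformly bounded progressive $\mathbb R^{m\times k}$-valued processes $\Xi^\epsilon$, and $\mathcal F_0$-measurable continuous paths $\zeta^\epsilon$, with the following properties.

- (a) $\int_0^tg(\Xi_s^\epsilon)ds\to t\,\nu(g)$ in probability, for every $t$ and every continuous $g$.
- (b) With $M^\epsilon=\int_0^\cdot\Xi^\epsilon dW$, we have $(\zeta^\epsilon,M^\epsilon,X^\epsilon)\Rightarrow(\zeta,\hat M,\hat X)$ in the uniform topology.

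This assumption concerns only the uncontrolled system. The setting of [FGPT] corresponds to $\Xi^\epsilon=I$ and trivial $\zeta$.

**Theorem 3.3.** *Under* (Hp 2-cost) *and Assumption 3.2, $\mathcal V^\epsilon\to\hat{\mathcal V}$. Suppose also that $\underline u$ is continuous, and let $\Psi$ be continuous with $|\Psi(t,x,\xi,u)|\le C(1+|u|)$. Then the law of*
$$\Big(X^\epsilon,\ \int_0^\cdot\Psi(t,X^\epsilon_t,\Xi^\epsilon_t,\underline u^\epsilon_t)\,dt\Big)$$
*under $\mathbb P^{\underline u^\epsilon}$ converges to the law under $\hat{\mathbb P}^{\hat v}$ of*
$$\Big(\hat X,\ \int_0^\cdot\!\!\int\Psi(t,\hat X_t,\xi,\hat v_t(\xi))\,\nu(d\xi)\,dt\Big).$$

**Proof.** *Step 1: an approximate solution.* Choose continuous functions $y^n$ with $|y^n|\le C_0$ and $y^n(\zeta)\to\hat Y_0$ in $L^1$. Choose step processes
$$z_t^n(\zeta,\hat M)=\sum_ig^n_i(\zeta,\hat M_{\cdot\wedge t_i})1_{(t_i,t_{i+1}]}(t),$$
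with $g_i^n$ bounded and continuous, that converge to $\hat Z$ in $L^2(dt\,d\hat{\mathbb P})$. Put $z^{n,\epsilon}=z^n(\zeta^\epsilon,M^\epsilon)$ and
$$\tilde Y_t=y^n(\zeta^\epsilon)-\int_0^t\psi(X^\epsilon_s,z_s^{n,\epsilon}\Xi_s^\epsilon)\,ds+\int_0^tz_s^{n,\epsilon}\,dM^\epsilon_s .$$

By (a), the measures $\delta_{\Xi_t^\epsilon}(d\xi)dt$ converge weakly in probability to $\nu(d\xi)dt$. Together with (b), this shows that $(\tilde Y,X^\epsilon)\Rightarrow(\hat Y^n,\hat X)$ for fixed $n$, where
$$\hat Y^n=y^n(\zeta)-\int_0^\cdot\bar\psi(\hat X,z^n)\,ds+\int_0^\cdot z^n\,d\hat M .$$
By (3.1), $\hat Y^n\to\hat Y$ uniformly in probability.

In Steps 1 and 2, limits are taken as $\epsilon\to0$ and then $n\to\infty$. Let $\vartheta$ be the first time that $|\tilde Y|=C_0+1$, capped at $T$. We have shown that $\mathbb P(\vartheta<T)\to0$ and that the bounded variable
$$\Delta=|h(X_T^\epsilon)-\tilde Y_\vartheta|+1_{\vartheta<T}$$
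tends to zero in probability.

*Step 2: stability.* Let $\tilde Z=z^{n,\epsilon}\Xi^\epsilon1_{[0,\vartheta]}$. Since $\tilde Y_{\cdot\wedge\vartheta}$ is bounded by $C_0+1$, the BMO norm of $\int\tilde Z\,dW$ is bounded uniformly in $n$ and $\epsilon$. The differences $\delta Y=Y^\epsilon-\tilde Y_{\cdot\wedge\vartheta}$ and $\delta Z=Z^\epsilon-\tilde Z$ satisfy
$$-d\,\delta Y=\big(\delta Z\,K+1_{t>\vartheta}\,\psi(X^\epsilon,0)\big)dt-\delta Z\,dW,\qquad|K|\le C(1+|Z^\epsilon|+|\tilde Z|).$$
Girsanov's theorem and the reverse Hölder inequality give $|\delta Y_t|\le C\,\mathbb E[\Delta^p|\mathcal F_t]^{1/p}$ for a fixed $p<\infty$. By Doob's inequality, $\sup_t|\delta Y_t|\to0$ in probability, hence in $L^2$. This proves $\mathcal V^\epsilon\to\hat{\mathcal V}$.

Itô's formula also gives
$$\mathbb E\int_0^T|\delta Z|^2dt\le\mathbb E|\delta Y_T|^2+C\,\mathbb E\Big[\sup_t|\delta Y_t|\int_0^T(1+|Z^\epsilon|^2+|\tilde Z|^2)\,dt\Big]\to0 .$$
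If $\underline u$ is continuous, we can therefore replace $Z^\epsilon$ by $z^{n,\epsilon}\Xi^\epsilon$ in the $\Psi$-integral, with an error that vanishes in probability. Arguing as in Step 1, we obtain the asserted convergence under the reference measures $\mathbb P$ and $\hat{\mathbb P}$. It holds jointly with $(\zeta^\epsilon,M^\epsilon)$ and for finitely many $\Psi$. In particular,
$$A^\epsilon:=\int_0^\cdot\Xi^\epsilon r(X^\epsilon,\underline u^\epsilon)\,dt\ \Rightarrow\ \hat A:=\int_0^\cdot\bar r(\hat X,\hat v)\,dt .$$

*Step 3: change of measure.* The densities of $\mathbb P^{\underline u^\epsilon}$ are bounded in some $L^{p'}$ with $p'>1$. So the joint laws under these measures are tight, and each limit point is absolutely continuous with respect to the reference limit law. It is thus induced by a measure $\mathbb Q\ll\hat{\mathbb P}$ on $\hat{\mathcal F}_T$.

Under $\mathbb P^{\underline u^\epsilon}$, the law of $\zeta^\epsilon$ is unchanged and $M^\epsilon-A^\epsilon$ is a martingale with bounded bracket. Hence, under $\mathbb Q$, the law of $\zeta$ is unchanged and $\hat M-\hat A$ is a martingale. By martingale representation, the density process $D$ of $\mathbb Q$ satisfies $D_0=1$ and $dD=D\,\bar r(\hat X,\hat v)^*\Sigma^{-1}d\hat M$. Therefore $\mathbb Q=\hat{\mathbb P}^{\hat v}$. ∎

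## 4. The weather at the scale of the noise

In this section Assumption 2.1 and (Hp 2-state) are in force, and time is weather time:
$$dQ=F(Q)\,dt+\eta G\,dW .$$
We write $\Phi_t$ for the stochastic flow, $P_t$ for the semigroup, $Q^y_t=\Phi_ty$ and $L=\log(1/\eta)$. The parameter $\eta$ is small.

Fix a compact set $\mathcal K\subset\mathcal B$ whose interior contains $\Lambda$ and $\operatorname{supp}\mu_0$, with $\phi_t\mathcal K\subset\operatorname{int}\mathcal K$ for $t>0$. A sublevel set of a Lyapunov function will do. Since $\mathcal K$ can be taken arbitrarily large, estimates proved on $\mathcal K$ hold on every compact subset of $\mathcal B$.

Let $\Omega_\eta$ be the event that $|W_t-W_s|\le\eta^{-1/2}$ whenever $s,t\le1/\eta$ and $|t-s|\le1$. Then $\mathbb P(\Omega_\eta^c)\le e^{-c/\eta}$. On $\Omega_\eta$, over time intervals of bounded length, the stochastic flow is $O(\eta^{1/2})$-close in $C^2$ to the deterministic one. In particular $\Phi_t\mathcal K\subset\mathcal K$ for $1\le t\le1/\eta$, and trajectories from $\operatorname{supp}\mu_0$ stay in $\mathcal K$ up to time $1/\eta$.

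Define the *predictability horizon* $t_\eta(y)$ and the function $\Xi_\eta$ by
$$\eta\,\varsigma(y)J_{t_\eta(y)}(y)=1,\qquad \Xi_\eta(y)=\Theta(\phi_{t_\eta(y)}y)\,a(y)\,1_{\mathcal K}(y). \tag{4.1}$$
Here $\Theta$ is extended continuously to $\mathcal K$. Note that $t_\eta\asymp L$ on $\mathcal K$. Let $z_\eta(y)$ be a point of $\Lambda$ nearest to $\phi_{t_\eta(y)}y$, chosen measurably. Their distance tends to zero uniformly.

### 4.1. Linearization

For $y\in\mathcal K$ and $t\ge0$,
$$|D\phi_t(y)v|\le C\big(J_t(y)|\alpha_yv|+|v|\big),\qquad \lim_{t\to\infty}\sup_{y\in\mathcal K}\big|J_t(y)^{-1}D\phi_t(y)-e(y_t)\alpha_y\big|=0. \tag{4.2}$$
Indeed, for $s\le1$ the vector $D\phi_s(y)e(y)-J_s(y)e(y_s)$ lies in $E^{cs}$, is continuous in $y$, and vanishes on $\Lambda$. Iterate this, using the bound on $D\phi_t|_{E^{cs}}$ and $\sum_{i\le t}J_i\le CJ_t$.

**Lemma 4.1.** *Let $y\in\mathcal K$, and let $w$ be continuous with $w_0=0$. Let*
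$$\bar y_t=y+v+\int_0^tF(\bar y_s)\,ds+w_t,\qquad \bar v_t=v+\int_0^tDF(y_s)\bar v_s\,ds+w_t,$$
$$A=|v|+\sum_{i\ge0}J_i(y)^{-1}\sup_{s\le1}|w_{i+s}-w_i| .$$
*Then $|\bar v_t|\le CAJ_t(y)$. If $AJ_t(y)\le c$, then $|\bar y_t-y_t-\bar v_t|\le C(AJ_t(y))^2$.*

**Proof.** By (4.2), $|D\phi_{t-s}(y_s)|\le CJ_t/J_s$. Splitting $w$ into unit time intervals gives the first bound. Duhamel's formula gives
$$|\bar y_t-y_t-\bar v_t|\le C\int_0^t\frac{J_t}{J_s}|\bar y_s-y_s|^2\,ds .$$
Since $\int_0^tJ_s\,ds\le CJ_t$, a continuity argument gives the second bound. ∎

For $v=0$ and $w=\eta GW$, the variable $A/\eta$ has uniform Gaussian tails. Hence, for bounded $\beta$-Hölder $g$,
$$\|g(Q_t^y)-g(y_t)\|_{L^2}\le C_g\,(\eta J_t(y))^\beta. \tag{4.3}$$

For $y,y'\in\mathcal K$ we also have
$$\Big|\log\frac{J_t(y')}{J_t(y)}\Big|\le C\log\big(2+|y-y'|J_t(y)\big),\qquad|t_\eta(y)-t_\eta(y')|\le C\log\Big(2+\frac{|y-y'|}\eta\Big). \tag{4.4}$$
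To see this, note that the logarithm of the ratio stays bounded as long as $|y-y'|J_t(y)\le c$, by Lemma 4.1 and the Hölder continuity of $\kappa$. Afterwards it grows at most linearly in time. The second bound follows from the first at $t=t_\eta(y)$.

Set
$$\mathcal N_s=\varsigma(y)^{-1}\int_0^sJ_t(y)^{-1}\alpha_{y_t}G\,dW_t .$$
The variable $\mathcal N_\infty$ is standard normal.

**Lemma 4.2.** *Let $z=z_\eta(y)$. As $\eta\to0$, uniformly for $y\in\mathcal K$ and for bounded $v$ and $\rho$,*
$$\phi_{t_\eta(y)+\rho}(y+\eta v)-\phi_\rho H_z\big(\alpha_yv/\varsigma(y)\big)\to0,\qquad Q^y_{t_\eta(y)+\rho}-\phi_\rho H_z(\mathcal N_\infty)\to0 ,$$
*the second limit being in probability.*

**Proof.** It suffices to take $\rho=0$. Write $t=t_\eta(y)$. Let $\bar y$ be either of the two trajectories, and let $x$ be the corresponding argument of $H_z$. We may restrict to the event $A/\eta+|x|\le R$, with $R$ large.

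Fix a large $\ell$, and put $z'=\phi_{-\ell}z$ and $\delta=1/J_\ell(z')$. As $\eta\to0$, we have $y_{t-\ell}-z'\to0$ and $\eta\varsigma(y)J_{t-\ell}(y)-\delta\to0$. The second part of (4.2), with the Itô isometry in the random case, gives $\bar v_{t-\ell}-\delta xe(z')\to0$. By Lemma 4.1 and (2.2),
$$|\bar y_{t-\ell}-H_{z'}(\delta x)|\le C_R\delta^2+o(1).$$

Both points lie in a ball of radius $C_R\delta$ about $z'$. On that ball $|D\phi_\ell|\le C_R/\delta$, by (4.2) and (4.4). The noise during the last $\ell$ units of time contributes $o(1)$, and $\phi_\ell H_{z'}(\delta x)=H_z(x)$. Hence $|\bar y_t-H_z(x)|\le C_R\delta+o(1)$. Let $\ell\to\infty$. ∎

### 4.2. Unstable curves

A $C^2$ curve $\gamma\subset\mathcal K$, parametrized by arc length, is *admissible* if $|\alpha\dot\gamma|\ge1/K_1$ and $|\ddot\gamma|\le K_2$. Its length is $|\gamma|$, and $\langle g\rangle_\gamma$ is the mean of $g$ over it. We take $K_1,K_2$ so large that the following curves are admissible: local unstable leaves, short segments in the direction $e$, and the curves constructed in Lemma 4.5.

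By (4.2), for large $K_1$ there is $t_0\ge1$ such that $D\phi_t$, for $t\in[t_0,2t_0]$, maps the cone strictly into itself and expands its vectors by at least $3$. The curvature of the image of an admissible curve is at most $CK_1^2K_2/J_t+C(t_0)$. This is below $K_2/2$ if we choose first $t_0$ and then $K_2$ large. So all maps $C^2$-close to these $\phi_t$ preserve admissibility and expand lengths by at least $2$.

Let $\Phi$ be any composition of such maps. Examples are $\phi_t$ for $t\ge t_0$, and $\Phi_t$ on $\Omega_\eta$ for $t_0\le t\le1/\eta$. Summing a geometric series shows that $\Phi$ pushes arc length on $\gamma$ to a uniformly log-Lipschitz density on $\Phi\gamma$.

Define
$$\|g\|_*=\sup\Big\{\Big|\int_\gamma g\Big|:\ \gamma\text{ admissible},\ |\gamma|\le1\Big\}.$$
Integration by parts along the curve allows us to insert any weight of bounded variation. This gives
$$\|g_1g\|_*\le C\|g_1\|_{C^1}\|g\|_*,\qquad|\mu_0(g)|\le C\|g\|_*,\qquad\Big|\int_\gamma g\circ\Phi\Big|\le\frac{C|\gamma|\,\|g\|_*}{\min(1,|\Phi\gamma|)}. \tag{4.5}$$
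For the second bound, use a partition of unity and integrate along parallel segments. For the third, cut $\Phi\gamma$, if it is longer than $1$, into arcs of length between $1/2$ and $1$. In particular,
$$\|P_tg\|_*\le C\|g\|_*+e^{-c/\eta}\|g\|_\infty,\qquad t_0\le t\le1/\eta. \tag{4.6}$$

**Lemma 4.3.** *Let $g\in C_b^1$ with $\|g\|_{C^1}\le1$.*

(a) *$\|g\circ\phi_t-\mu(g)\|_*\le Ce^{-ct}$ for $t\ge0$.*

(b) *For small $\delta$, $\limsup_{\theta\to\infty}\sup_\gamma|\langle g\circ\tilde\phi_\theta\rangle_\gamma-\tilde\mu(g)|\le C\delta^\beta$. The supremum is over admissible curves of length $\delta$ within distance $\delta$ of $\Lambda$.*

(c) *$\|P_tg-\mu(g)\|_*\le C(e^{-ct}+\eta^c)$ for $0\le t\le1/\eta$.*

**Proof.** Let $\gamma$ be as in (b), and let $z\in\Lambda$ be a point nearest to it. Near $z$, the set $\Lambda$ has Hölder product coordinates in $W^u_{loc}(z)\times(\Lambda\cap W^{cs}_{loc}(z))$. Let $I\subset W^u_{loc}(z)$ be the image of $\gamma$ under weak stable holonomy.

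Take the product of two Lipschitz cut-offs. The first is supported in $I$ and equals $1$ except on end segments of relative length $\delta$. The second equals $1$ on the $\delta$-ball about $z$ in the second factor, and vanishes outside the $2\delta$-ball. The product equals $1$ on a ball of $\Lambda$ of radius $\delta^C$. After normalization it is therefore a probability density $\varrho$ with respect to $\mu$, with $\|\varrho\|_{C^\beta}\le\delta^{-C}$.

At this scale the conditional densities of $\mu$ and the holonomy Jacobians are constant up to factors $1+O(\delta^\beta)$. So holonomy carries $\varrho\mu$ to a measure on $\gamma$ within $O(\delta^\beta)$ of normalized length, in total variation.

Points paired by holonomy stay $O(\delta)$-close under $\phi_t$ for all $t\ge0$. Their values of $\log J_t$ differ by $O(\delta^\beta)$, because the orbits converge exponentially after a time shift of size $O(\delta)$. They therefore stay $O(\delta^\beta)$-close under $\tilde\phi_\theta$. It follows that, for all $t,\theta\ge0$,
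$$|\langle g\circ\phi_t\rangle_\gamma-\mu(\varrho\,g\circ\phi_t)|+|\langle g\circ\tilde\phi_\theta\rangle_\gamma-\mu(\varrho\,g\circ\tilde\phi_\theta)|\le C\delta^\beta. \tag{4.7}$$
For fixed $\delta$ the densities $\varrho$ form a relatively compact set in $L^2$. Mixing of $\tilde\phi$ now gives (b).

For (a), push an admissible curve of length at most $1$ forward by time $t/2$. The image is exponentially close to $\Lambda$. Cut it into arcs of length $\delta=e^{-c't}$ and one shorter arc, whose mass is at most $\delta$. On each arc the density is constant up to a factor $1+O(\delta)$. By (4.7) and (Hp 1-mix), the total error is at most $C(\delta^\beta+\delta^{-C}e^{-ct/2})$. Choose $c'$ small.

For (c), Gronwall's lemma gives $\|P_tg-g\circ\phi_t\|_\infty\le C\eta e^{Ct}$. With (a), this settles $t\le c_1L$ for a small $c_1$. For larger $t$, write $P_t=P_{t-s}P_s$ with $s=c_1L/2$ and apply (4.6). ∎

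**Lemma 4.4.** *The integrand defining $\Theta$ is $O(e^{-c|t|})$, uniformly in $z$. Hence $\Theta$ is continuous. Moreover $\tilde\mu(\Theta)=0$.*

**Proof.** For $t\le0$, (2.2) gives $|f(\phi_tH_z(x))-f(z_t)|\le CJ_t(z)|x|$, and $\mathbb EN=0$. For $t\ge0$ we claim that
$$\Big|\int_0^xf(\phi_tH_z(x'))\,dx'\Big|\le C(1+|x|)e^{-ct}. \tag{4.8}$$
Indeed, pull $H_z([0,x])$ back to a local unstable leaf by (2.2), with an expansion factor of order $1+|x|$. Then apply Lemma 4.3(a). Integration by parts against the Gaussian weight gives the first assertion.

Fix $z$ and small $\delta,\omega>0$. For $x\in[0,\delta]$, the affine property gives $H_z(x+x')=H_{H_z(x)}(j(x)x')$, with $j(x)=\alpha H_z'(x)=1+O(\delta^\beta)$. By (2.2) and (2.3),
$$\Theta\big(\tilde\phi_{-\log(\omega j(x))}H_z(x)\big)=\int_{\mathbb R}\mathbb E\big[Nf(\phi_tH_z(x+\omega N))\big]\,dt .$$
By Gaussian integration by parts, the integral of the right side over $x\in[0,\delta]$ equals
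$$\omega\int_{\mathbb R}\mathbb E\big[f(\phi_tH_z(\delta+\omega N))-f(\phi_tH_z(\omega N))\big]\,dt .$$
This integrand is $O(e^{-c|t|})$ for $t\le0$. For $t\ge0$ it is $O(\min(1,\omega^{-1}e^{-ct}))$, by (4.8). The expression is thus $O(\omega\log(1/\omega))$.

The mean of the left side over $[0,\delta]$ tends to $\tilde\mu(\Theta)$ as $\omega\to0$ and then $\delta\to0$. This follows from Lemma 4.3(b), after approximating $\Theta$ uniformly by smooth functions. Hence $\tilde\mu(\Theta)=0$. ∎

### 4.3. Loss of predictability

The next lemma replaces ellipticity of the noise.

**Lemma 4.5.** *There is $t_1\ge1$ such that, for $y\in\mathcal K$, $1\le A\le\eta^{-1/4}$ and bounded Borel $g$,*
$$|P_{t_1}g(y)|\le\frac C\eta\sup_\gamma\Big|\int_\gamma g\Big|+Ce^{-cA^2}\|g\|_\infty .$$
*The supremum is over admissible curves in the ball of radius $CA\eta$ about $y_{t_1}$. These curves have length $O(A\eta)$.*

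**Proof.** Choose $t_1$ so that $\int_0^{t_1}J_s^{-2}|\alpha_{y_s}G|^2ds\ge c$ on $\mathcal K$. Let $\dot\varpi_s$ be the function $J_s^{-1}(\alpha_{y_s}G)^*$, normalized in $L^2(0,t_1)$, and let $\varpi_0=0$. Write $W=W^\perp+N\varpi$, where $N=\int_0^{t_1}\dot\varpi^*dW$ is independent of $W^\perp$.

Fix $W^\perp$ with $\sup_{[0,t_1]}|W^\perp|\le A$. For $|x|\le A$, let $\gamma(x)$ be the value of $Q^y_{t_1}$ for the noise path $W^\perp+x\varpi$. Differentiating the equation in $x$ gives
$$\gamma'(x)=\eta\int_0^{t_1}D\phi_{t_1-s}(y_s)G\dot\varpi_s\,ds+O(A\eta^2),\qquad\gamma''(x)=O(\eta^2).$$
By (2.1), $\alpha\gamma'\ge c\eta$. So $\gamma$ satisfies cone and curvature bounds that do not involve $K_1,K_2$, and it lies in the stated ball.

The Gaussian law of $x$ has a density with respect to arc length whose supremum and variation are $O(1/\eta)$. Integrate by parts along $\gamma$ and average over $W^\perp$. The discarded event has probability at most $Ce^{-cA^2}$. The length bound holds because $\alpha_{y_{t_1}}\dot\gamma$ stays away from zero along any admissible curve in the ball. ∎

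**Lemma 4.6.** *For $y\in\mathcal K$ and $t\le1/\eta$,*
$$|P_tf(y)|\le C\big(e^{-c(t-t_\eta(y))}+\eta^c\big).$$

**Proof.** Let $\delta^2=e^{-c(t-t_\eta(y))}+\eta^c$, with $c\le1$ as in Lemma 4.3(c). We may assume that $\delta$ is small. Put $A=\delta^{-1/4}$ and $y'=y_{t_1}$, and define $t'$ by $\eta J_{t'}(y')=\delta$. Then $t'\ge t_0$ and $t_1+t'\le t_\eta(y)$. So $g=P_{t-t_1-t'}f$ satisfies $\|g\|_*\le C\delta^2$.

Apply Lemma 4.5 to $P_{t'}g$. Curves with $|\gamma|\le\eta/A$ contribute $O(1/A)$. For a longer curve, the endpoints are separated by at least $c\eta/A$ in the coordinate $\alpha_{y'}$. Apply Lemma 4.1 to both endpoints, with base point $y'$ and the same noise. Outside an event of probability $Ce^{-cA^2}$, it gives
$$|\Phi_{t'}\gamma|\ge c\,\delta/A-C(A\delta)^2\ge c'\delta^{5/4}.$$
By (4.5),
$$\eta^{-1}\Big|\int_\gamma P_{t'}g\Big|\le CA\big(\delta^{3/4}+e^{-cA^2}+e^{-c/\eta}\big).$$
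Altogether $|P_tf(y)|\le C\delta^{1/4}$. ∎

### 4.4. The martingale carried by the small noise

Let $\chi=\int_0^{L^2}P_tf\,dt$. By the Markov property,
$$\mathcal M_t=\chi(Q_t)-\chi(Q_0)+\int_0^t(f-P_{L^2}f)(Q_s)\,ds$$
is a martingale. By (4.3) and Lemma 4.6, on $\mathcal K$ we have
$$|P_{L^2}f|\le C\eta^c,\qquad\chi(y)=\int_0^{t_\eta(y)}f(y_t)\,dt+O(1). \tag{4.9}$$

**Proposition 4.7.** *Uniformly in the initial point $Q_0=y\in\mathcal K$,*
$$\lim_{\eta\to0}\Big\|\mathcal M_1-\int_0^1\Xi_\eta(Q_s)\,dW_s\Big\|_{L^2}=0 .$$

**Proof.** *Step 1: reduction to a bounded window.* Since $\mathbb E\mathcal M_1=0$, (4.3) and (4.9) give, in $L^2$,
$$\mathcal M_1=\int_1^{1+L^2}\Delta_t\,dt+O(\eta^c),\qquad\Delta_t=\mathbb E[f(Q_t)|\mathcal F_1]-\mathbb Ef(Q_t).$$
We have
$$\|\Delta_t\|_{L^2}\le C\big(e^{-c|t-t_\eta(y)|}+\eta^c\big).$$
For $t\le t_\eta(y)$ this follows from (4.3). For larger $t$, apply Lemma 4.6 to $P_{t-1}f(Q_1)$, and use (4.4) and the bounded moments of $|Q_1-y_1|/\eta$. Restricting the integral to $|t-t_\eta(y)|\le R$ therefore costs at most $Ce^{-cR}+o(1)$.

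*Step 2: the Gaussian computation.* Let $z=z_\eta(y)$. By Lemma 4.2, within the window we may replace $f(Q_{t_\eta(y)+\rho})$ by $f(\phi_\rho H_z(\mathcal N_\infty))$.

The variable $\mathcal N_\infty-\mathcal N_s$ has standard deviation $\omega_s=\varsigma(y_s)/(\varsigma(y)J_s(y))$, and $d\mathcal N_s=\omega_sa(y_s)dW_s$. For bounded continuous $g$,
$$\partial_x\mathbb Eg(x+\omega N)=\omega^{-1}\mathbb E[Ng(x+\omega N)].$$
Itô's formula for the heat semigroup then gives, in $L^2$,
$$\int_{-R}^R\Delta_{t_\eta(y)+\rho}\,d\rho=\int_0^1\Theta^R_s\,a(y_s)\,dW_s+o(1),$$
$$\Theta_s^R=\int_{-R}^R\mathbb E_N\big[Nf(\phi_\rho H_z(\mathcal N_s+\omega_sN))\big]\,d\rho .$$
Here $\mathbb E_N$ averages over an independent copy of $N$ only.

*Step 3: identification of the integrand.* Fix $s\in(0,1]$. Put $y'=Q_s$, which lies in $\mathcal K$ with probability tending to one. Put also
$$z'=z_\eta(y'),\qquad\rho'=t_\eta(y)-s-t_\eta(y').$$
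By (4.4), the variables $\rho'$ are tight.

For fixed $x\in\mathbb R$, consider the point $p=y'+\eta\varsigma(y')x\,e(y')$. Linearizing over the bounded time $s$ shows that $\phi_{-s}p=y+\eta v$, where $v$ is tight and
$$\alpha_yv/\varsigma(y)=\mathcal N_s+\omega_sx+o(1).$$
Compute the point $\phi_{t_\eta(y)-s+\rho}\,p$ twice by Lemma 4.2, once with base point $y$ and once with base point $y'$. Comparing the results gives
$$\phi_\rho H_z(\mathcal N_s+\omega_sx)-\phi_{\rho+\rho'}H_{z'}(x)\to0\quad\text{in probability}.$$
By dominated convergence, in $L^2$,
$$\Theta_s^R=\int_{-R+\rho'}^{R+\rho'}\mathbb E_N\big[Nf(\phi_\rho H_{z'}(N))\big]\,d\rho+o(1).$$
By Lemma 4.4, this integral differs from $\Theta(z')$ by at most $C\min(1,e^{-c(R-|\rho'|)})$. Finally, $\Theta(z')a(y_s)-\Xi_\eta(Q_s)\to0$ boundedly in probability. Apply the Itô isometry, and let $\eta\to0$ and then $R\to\infty$. ∎

### 4.5. Decorrelation

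**Lemma 4.8.** *Let $Q_0$ have law $\mu_0$. Let $n\ge2$, $\|g_i\|_{C^1}\le1$ and $0\le s_1\le\dots\le s_n\le1/\eta$. Then the joint cumulant satisfies*
$$|\operatorname{cum}(g_1(Q_{s_1}),\dots,g_n(Q_{s_n}))|\le C_n\big(e^{-c_n(s_n-s_1)}+\eta^{c_n}\big).$$
*Also $|\mathbb Eg_1(Q_{s_1})-\mu(g_1)|\le C(e^{-cs_1}+\eta^c)$. Both bounds hold for $\eta=0$ as well.*

**Proof.** The last estimate follows from (4.5) and Lemma 4.3.

Put $s_0=0$ and $\ell_*=\min((s_n-s_1)/n,L)$, and let $\Upsilon$ be a large constant. By the pigeonhole principle there is $\ell=\Upsilon^{-j}\ell_*$, with $1\le j\le n+1$, such that no gap $s_i-s_{i-1}$ lies in $(\ell,\Upsilon\ell)$. We may assume $\ell\ge t_0$. The gaps of length at least $\Upsilon\ell$ divide the times into clusters $\mathcal C_0\ni s_0,\mathcal C_1,\dots,\mathcal C_p$. The times $s_1$ and $s_n$ lie in different clusters.

Let $\bar s_j$ be the first time in $\mathcal C_j$. For $I\subset\{1,\dots,n\}$ put
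$$\bar g_j=\prod_{i\in I,\ s_i\in\mathcal C_j}g_i\circ\phi_{s_i-\bar s_j}.$$
Then $\|\bar g_j\|_{C^1}\le C_ne^{C_n\ell}$, and Gronwall's lemma gives
$$\mathbb E\prod_{i\in I}g_i(Q_{s_i})=\mu_0\big(\bar g_0\,P_{\bar s_1}(\bar g_1\cdots P_{\bar s_p-\bar s_{p-1}}\bar g_p)\big)+O(\eta e^{C_n\ell}).$$
Starting from the innermost term, replace each $P\bar g_j$ by $\mu(\bar g_j)$. By (4.5), (4.6) and Lemma 4.3(c), the error is $O(e^{C_n\ell}(e^{-c\Upsilon\ell}+\eta^c))$. Since $\Upsilon\ell\le L$, all errors are $O(e^{-\ell})$ when $\Upsilon$ is large.

The resulting products $\mu_0(\bar g_0)\prod_{j\ge1}\mu(\bar g_j)$ are the mixed moments of a family in which different clusters are independent. The joint cumulant of that family vanishes, which proves the bound. For $\eta=0$, use Lemma 4.3(a) in place of (c). ∎

**Lemma 4.9.** *Let $g\in C_b^1$ with $\tilde\mu(g)=0$, and put $g_\eta=1_{\mathcal K}\,g\circ\tilde\phi_L$. Then*
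$$\lim_{R\to\infty}\limsup_{\eta\to0}\sup_{\mathcal K}|P_Rg_\eta|=0 .$$

**Proof.** Fix $A$ large and $\delta$ small, and apply Lemma 4.5 to $P_Rg_\eta$. Curves shorter than $\eta/A$ contribute $O(1/A)$. Let $\gamma$ be one of the others.

On $\Omega_\eta$, the curve $\gamma'=\Phi_R\gamma$ is admissible and $ce^{cR}\eta/A\le|\gamma'|\le C_{R,A}\,\eta$. Choose $t$ with $|\phi_t\gamma'|=\delta$. As $\eta\to0$ we have $t\to\infty$, so $\phi_t\gamma'$ lies within distance $\delta$ of $\Lambda$. The density transported from $\gamma$ to $\phi_t\gamma'$ is constant up to a factor $1+O(\delta)$.

On $\gamma'$, the function $\log J_t$ varies by $O(\delta^\beta)$ and equals $\log(\delta/|\gamma'|)+O(1)$. Since $\tilde\phi_Lx=\tilde\phi_{L-\log J_t(x)}\phi_tx$, we obtain
$$\langle g_\eta\circ\Phi_R\rangle_\gamma=\langle g\circ\tilde\phi_\theta\rangle_{\phi_t\gamma'}+O(\delta^\beta)\qquad\text{for some }\theta\ge cR-\log A-C .$$
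By Lemma 4.3(b), the upper limit in the statement is at most $C(A\delta^\beta+1/A)$. Let $\delta\to0$ and then $A\to\infty$. ∎

## 5. Limit problem and convergence

We return to climatic time, so that $Q_t^\epsilon=Q_{t/\epsilon}$ with the Wiener process rescaled. Define
$$\Xi^\epsilon_t=\Xi_\eta(Q_t^\epsilon),\qquad S_t^\epsilon=\epsilon^{-1/2}\int_0^tf(Q^\epsilon_s)\,ds,\qquad\zeta_t^\epsilon=\epsilon^{-1/2}\int_0^tf(\phi_{s/\epsilon}Q_0)\,ds\quad(t\le\tau).$$
Thus $\zeta^\epsilon$ is the deterministic forecast made at time zero.

Choose $q\ge2$ so that $\eta\le\epsilon^q$ implies $\eta^c\le\epsilon^9$ for each of the finitely many exponents $c$ in (4.9) and in Lemma 4.8 with $n\le8$. Since $\mathbb P(\Omega_\eta^c)\le e^{-c/\eta}$, exits from $\mathcal K$ contribute negligibly to all the estimates below.

**Proposition 5.1.** *Suppose that Assumption 2.1,* (Hp 2-state) *and (1.3) hold. Then Assumption 3.2 and (1.4) hold, with the error in (1.4) tending to zero in probability. Moreover*
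$$\int\xi\,d\nu=0,\qquad\int\xi\xi^*d\nu=\Sigma .$$

**Proof.** *Step 1: occupation measures.* We claim that, for continuous $\Psi$,
$$\int_0^t\Psi\big(Q^\epsilon_s,\phi_{t_\eta(Q_s^\epsilon)}Q^\epsilon_s\big)\,ds\to t\,(\mu\otimes\tilde\mu)(\Psi)\quad\text{in probability}. \tag{5.1}$$
Moving a constant factor from $G$ to $\eta$, we may assume $\varsigma\le1$ on $\mathcal K$. We have $\phi_{t_\eta(y)}y=\tilde\phi_{-\log\varsigma(y)}\tilde\phi_Ly$. The continuous map $(y,z)\mapsto(y,\tilde\phi_{-\log\varsigma(y)}z)$ preserves $\mu\otimes\tilde\mu$. So it suffices to prove (5.1) with $\tilde\phi_LQ_s^\epsilon$ as second argument.

By density, take $\Psi(y,z)=g_1(y)g(z)$ with smooth factors, where either $g=1$ or $\tilde\mu(g)=0$. The first case follows from Lemma 4.8. In the second case, for fixed $R$ and uniformly on $\mathcal K$,
$$P_R(g_1g_\eta)=(g_1\circ\phi_R)\,P_Rg_\eta+o(1).$$
By Lemma 4.9 and the Markov property, the correlations of $(g_1g_\eta)(Q_s)$ at all lags larger than $R$ are uniformly small when $R$ is large and $\eta$ is small. The time average therefore tends to zero in $L^2$.

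This proves (5.1), and with it Assumption 3.2(a). The identity $\int\xi\,d\nu=0$ follows from Lemma 4.4.

*Step 2: moments.* Let $\mathbb S^\epsilon_{s,t}=\int_s^t(S^\epsilon_{s'}-S_s^\epsilon)\otimes dS^\epsilon_{s'}$, and let $I$ be an interval of weather time contained in $[0,C/\epsilon]$. By Lemma 4.8, $\int_I|\mathbb Ef(Q_s)|ds\le C$. For $2\le n\le8$, the integral over $I^n$ of the modulus of an $n$-th cumulant of components of $f(Q)$ is at most $C|I|$.

A partition of eight points has at most four blocks of size at least two. The moment–cumulant formula, with the trivial bound when $|I|\le1$, thus gives
$$\mathbb E|S^\epsilon_t-S^\epsilon_s|^8+\mathbb E|\mathbb S^\epsilon_{s,t}|^4\le C|t-s|^4. \tag{5.2}$$
By Kolmogorov's criterion [FrH, Ch. 3], $(S^\epsilon,\mathbb S^\epsilon)$ is tight on bounded intervals in a Hölder rough path topology with exponent larger than $1/3$.

For fixed $s'$, we have $\mathbb Ef(Q_s)\otimes f(Q_{s+s'})\to\mu(f\otimes f\circ\phi_{s'})$ as $\eta\to0$ and $s\to\infty$ with $s\le C/\epsilon$. Lemma 4.8 provides the domination needed to conclude that
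$$\mathbb E\,\mathbb S^\epsilon_{s,t}\to(t-s)\Gamma. \tag{5.3}$$

The covariance of the values of $\mathbb S^\epsilon$ on two non-overlapping intervals is $O(\epsilon^2)$. Indeed, every partition in its cumulant expansion consists of singletons and of blocks meeting both intervals. Each such block has bounded integral in weather time.

For $\eta=0$ the same estimates hold, and Lemma 4.8 applies at every order. Cumulants of order $n\ge3$ of the increments of $\zeta^\epsilon$ are $O(\epsilon^{n/2-1})$. Hence $\zeta^\epsilon$ converges in law to a Brownian motion on $[0,\tau]$ with covariance $\Sigma$.

*Step 3: the delay.* By (4.1), (4.3) and the Markov property, for $i\le C/\epsilon$,
$$\int_i^{i+t_\eta(Q_i)}\kappa(Q_s)\,ds=L+O_{L^1}(1).$$
By (5.1), $\epsilon\int_0^{t/\epsilon}\kappa(Q_s)ds\to\lambda t$ in probability, locally uniformly in $t$. Since $\epsilon t_\eta\le C$, it follows that $\epsilon t_\eta(Q_i)\to\tau$ in probability.

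Next, (4.3) and (4.9) give
$$\mathcal M_i=\int_{t_\eta(Q_0)}^{\,i+t_\eta(Q_i)}f(Q_s)\,ds+O_{L^1}(1+i\eta^c).$$
Take $i=\lfloor t/\epsilon\rfloor$. Proposition 4.7 and the orthogonality of martingale increments show that $\sqrt\epsilon\,\mathcal M_i-M_t^\epsilon\to0$ in $L^2$. By tightness of $S^\epsilon$ in the uniform topology,
$$S^\epsilon_{t+\tau}-S^\epsilon_\tau-M^\epsilon_t\to0\quad\text{in probability}.$$
This is (1.4). The convergence is uniform in $t\le T$, because all these processes are tight.

Similarly, by (4.3), $S^\epsilon$ and $\zeta^\epsilon$ differ by $O_{L^1}(\sqrt\epsilon)$ up to time $\min(\tau,\epsilon t_\eta(Q_0))$. Tightness then gives $\sup_{t\le\tau}|S_t^\epsilon-\zeta_t^\epsilon|\to0$ in probability.

*Step 4: identification.* By Step 1, the bracket of $M^\epsilon$ converges to $t\int\xi\xi^*d\nu$. Since $\zeta^\epsilon$ is $\mathcal F_0$-measurable, Lévy's theorem shows that $(\zeta^\epsilon,M^\epsilon)$ converges to a pair of independent Brownian motions. Comparing second moments through (1.4), (5.2) and (5.3) gives $\int\xi\xi^*d\nu=\Sigma$. Therefore $(S^\epsilon,\zeta^\epsilon,M^\epsilon)\Rightarrow(B,\zeta,\hat M)$.

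For a partition $(t_i)$ of $[0,t]$,
$$\mathbb S^\epsilon_{0,t}-\sum_iS^\epsilon_{t_i}\otimes(S^\epsilon_{t_{i+1}}-S^\epsilon_{t_i})=\sum_i\mathbb S^\epsilon_{t_i,t_{i+1}} .$$
By Step 2, the mean of the right side tends to $t\Gamma$. The upper limit of its variance is at most $C\sum_i(t_{i+1}-t_i)^2$. Refining the partition shows that the only possible limit of $\mathbb S^\epsilon_{0,t}$ is $\int_0^tB\otimes dB+t\Gamma$, with the Itô integral.

The solution of a rough differential equation with $C_b^3$ coefficients depends continuously on the driving rough path. For this lift of $B$, the solution is that of (1.1); see [FrH, Chs. 8–9] and [KM]. This proves Assumption 3.2(b). ∎

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold. There is $q$, depending only on $F$, $G$ and the support of $\mu_0$, such that under (1.3)*
$$\lim_{\epsilon\to0}\mathcal V^\epsilon=\hat{\mathcal V}=\hat{\mathbb E}\hat Y_0 .$$
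*Here $\hat{\mathcal V}$ is the value of the problem of Section 2.3, with delay $\tau$ and Hamiltonian*
$$\bar\psi(x,p)=\iint\psi\big(x,\,p\,\Theta(z)\,a(y)\big)\,\mu(dy)\,\tilde\mu(dz).$$
*Both problems have optimal controls. If $\underline u$ is continuous, the optimal trajectories and controls converge in the sense of Theorem 3.3, with $\Xi_t^\epsilon=\Xi_\eta(Q_t^\epsilon)$.*

**Proof.** Proposition 5.1 verifies Assumption 3.2. Apply Proposition 3.1 and Theorem 3.3. ∎

## 6. Examples and further developments

The hypotheses of Theorem 5.2 remain in force.

### 6.1. Quadratic costs and fixed feedbacks

Let $U=\mathbb R^k$, $r=u$ and $l=l_0(x)+\frac12l_1(x)|u|^2$. Assume that $l_0,l_1$ are bounded and continuous and that $l_1\ge c$. Then
$$\bar\psi(x,p)=l_0(x)-\frac{p\Sigma p^*}{2l_1(x)} .$$
The limit value does not depend on the actuator $G$. For $\tau=0$ it is the value obtained by controlling (1.1) through its noise, as in [FGPT].

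The controls behave differently from those of [FGPT]. The optimal control $\hat v_t(\xi)=-\xi^*\hat Z_t^*/l_1(\hat X_t)$ has $\nu$-mean zero. Hence $\int_0^\cdot\underline u_t^\epsilon\,dt\to0$ in probability under the optimal laws. The climate is steered entirely by the fast oscillations of the control. The next result, valid for general $r$ and $U$, shows that a fixed feedback cannot produce them.

**Corollary 6.1.** *Let $u_t=g(t,X^\epsilon_t,Q_t^\epsilon)$, where $g$ is bounded, continuous, $U$-valued and independent of $\epsilon$. Then the law of $X^\epsilon$ under $\mathbb P^u$ converges to the law of the uncontrolled equation (1.1).*

**Proof.** By (5.1), the tightness of $X^\epsilon$ and $\tilde\mu(\Theta)=0$, we have $\int_0^\cdot\Xi^\epsilon r(X^\epsilon,u)dt\to0$ in probability. The densities are bounded in $L^2$. Step 3 of the proof of Theorem 3.3 applies with $\hat A=0$. ∎

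### 6.2. Bounded controls and the threshold

Let $U=\{u\in\mathbb R^k:|u|\le R\}$, $r=u$ and $l=l_0(x)$. Write $\hat{\mathcal V}_R$ for the limit value. The drifts attainable in (2.4) form the set $R\mathcal Z$, where
$$\mathcal Z=\Big\{\int\xi\,v(\xi)\,\nu(d\xi):\ |v|\le1\Big\}.$$

**Corollary 6.2.**

(a) *The set $\mathcal Z$ is a symmetric convex body with support function $\mu(|a|)\,\tilde\mu(|p\Theta|)$. It contains a neighbourhood of the origin, and it lies in the interior of the ellipsoid $\{\Sigma^{1/2}w:|w|\le1\}$.*

(b) *Let $l_0=0$. If $\tau\ge T$, then $\hat{\mathcal V}_R=\hat{\mathbb E}h(\hat X_T)$ for every $R$. If $\tau<T$ and $\sigma\sigma^*\ge cI$, then $\hat{\mathcal V}_R\to\inf h$ as $R\to\infty$.*

**Proof.** (a) The set $\mathcal Z$ is convex and compact, being a linear image of a weakly compact convex set. Its support function is $\int|p\xi|d\nu=\mu(|a|)\tilde\mu(|p\Theta|)$. Since $\int|p\xi|^2d\nu=p\Sigma p^*$, this is positive for $p\ne0$ and at most $(p\Sigma p^*)^{1/2}$.

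The function $p\Theta$ is continuous and has mean zero on the connected set $\Lambda$, where $\tilde\mu$ has full support. It vanishes somewhere but not identically. So $|p\Theta|$ is not constant, and the Cauchy–Schwarz inequality is strict.

(b) If $\tau\ge T$, the control does not appear in (2.4) before time $T$. Let $\tau<T$. By (a), every bounded $(\mathcal F^B_t)$-progressive drift on $[\tau,T]$ is attainable once $R$ is large.

Fix a target $x_*$ and $\delta<T-\tau$. On the event $|\hat X_{T-\delta}|\le1/\delta$, use on $[T-\delta,T]$ the drift
$$\sigma^*(\sigma\sigma^*)^{-1}(\hat X_t)\,\frac{x_*-\hat X_{T-\delta}}{\delta},$$
and use no drift otherwise. On that event $\hat X_T=x_*+O_{L^2}(\sqrt\delta)$, because $\hat b$ and $\sigma$ are bounded. Hence $\limsup_{R\to\infty}\hat{\mathcal V}_R\le h(x_*)$ for every $x_*$. ∎

### 6.3. Weathers covered by the theorem

Every topologically mixing smooth Anosov flow on a closed three-manifold is exponentially mixing [TZ]. Embed the manifold in $\mathbb R^d$ and extend the flow so that it contracts strongly in the normal directions. If $E^u$ is orientable, the extension satisfies (Hp 1-Λ) and (Hp 1-mix).

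Condition (Hp 1-ar) holds whenever two closed orbits have multiplicatively independent multipliers. It also holds for the geodesic flow of any closed oriented hyperbolic surface, since there the synchronized flow is the geodesic flow itself, up to a Hölder conjugacy. Condition (Hp 1-G) is automatic for $G=I$.

A scalar actuator can be attached to any such weather. Choose a smooth vector field $g$ with $\alpha g>0$ on $\Lambda$. Add a variable $w\in\mathbb R$ and set
$$\dot y=F(y)+w\,g(y),\qquad\dot w=-w,$$
with a cut-off for large $w$. Let $G$ be the unit vector in the $w$ direction. The attractor is $\Lambda\times\{0\}$, and its unstable covector satisfies
$$\alpha G=\int_0^\infty e^{-t}J_t(y)^{-1}(\alpha g)(y_t)\,dt>0 .$$
So (Hp 1-G) holds with $k=1$. By Corollary 6.2, this single actuator controls a uniformly elliptic climate of any finite dimension whenever $\tau<T$.

Our proofs use uniform hyperbolicity and the presence of a single unstable direction. They do not cover the Lorenz attractor, a vector field $F$ that depends on the climate, or a controller with noisy observations.
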